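# ON NONLINEAR EXTREMALITY CONDITIONS OUTSIDE ASPLUND SPACES

Claude

*Autonomous unpublished manuscript*

**1. Separators.** Let $X$ be a real Banach space with closed balls $B_r(x)$, $B_r=B_r(0)$. Closed sets $\Omega_1,\Omega_2\subset X$ form an *extremal system* if they meet but can be made disjoint by arbitrarily small translations. Put $\theta(A_1,A_2)=\sup\{r>0: B_r\subset A_1-A_2\}$, with $\sup\emptyset=0$. Kruger [10] calls the system *extremal in a neighborhood* of $x\in\Omega_1\cap\Omega_2$ if

$$\liminf_{\Omega_i\ni\omega_i\to x,\ \rho\to+0}\ \frac{\theta([\Omega_1-\omega_1]\cap B_\rho,\ [\Omega_2-\omega_2]\cap B_\rho)}{\rho}=0. \tag{1}$$

This weaker property is now known as approximate stationarity [1].

Recall that $X$ is *Asplund* if all its separable subspaces have separable duals. In such a space (1) is equivalent to the generalized Euler equation ([10, Theorem 3]; see also [3, Theorem 1.1]): for any $\varepsilon>0$ there are points $u_i\in\Omega_i\cap B_\varepsilon(x)$ and Fréchet normals $x_i^*$ to $\Omega_i$ at $u_i$ with

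$$\|x_1^*+x_2^*\|<\varepsilon,\qquad \|x_1^*\|+\|x_2^*\|=1. \tag{2}$$

In every other Banach space this criterion fails [13]. We ask whether it can be restored by using nonlinear functions in place of linear ones.

Let us call $\varphi:B_\rho\to\mathbb R$, where $0<\rho\le1$ and $\varphi(0)=0$, an *$\varepsilon$-separator* at $(u_1,u_2)\in\Omega_1\times\Omega_2$ if

$$\varphi(x)\le\varepsilon\|x\|\ \text{ on }[\Omega_1-u_1]\cap B_\rho,\qquad \varphi(x)\ge-\varepsilon\|x\|\ \text{ on }[\Omega_2-u_2]\cap B_\rho, \tag{3}$$

and there is a unit vector $d$ such that

$$\varphi(x+td)\ge\varphi(x)+t\quad\text{whenever } t\ge0,\ \ x,\,x+td\in B_\rho. \tag{4}$$

Condition (4) replaces the normalization in (2). Continuity is not required. If (2) holds with $\varepsilon<1/3$, then $3x_1^*$ is a $4\varepsilon$-separator on a small ball.

Let us call a function *tame* if near $0$ it equals $c_1-c_2+p$, where $c_1,c_2$ are continuous and convex and $p$ is positively homogeneous.

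**Theorem 1.** *The following conditions are equivalent.*

(a) *$X$ is an Asplund space.*

(b) *For every extremal system, every $x\in\Omega_1\cap\Omega_2$ and every $\varepsilon>0$ there is a continuous linear $\varepsilon$-separator at some points of $B_\varepsilon(x)$.*

(c) *Every extremal system has a tame $\frac1{300}$-separator at some pair of points.*

(d) *There is a family $\mathcal G$ of functions on $B_1$, separable with respect to uniform convergence, such that every extremal system has, at some pair of points, a $\frac1{300}$-separator $g+\delta$ with $g\in\mathcal G$ and $\delta$ tame.*

Lipschitz separators characterize (1) in every Banach space (section 2). Behind Theorem 1 is the fact that outside Asplund spaces their shape cannot be restricted: there is one extremal system whose separators must reproduce every finite-dimensional graph with a small enough Lipschitz constant, up to an error governed by $\varepsilon$ (section 3). Thus either linear functions suffice, or functions of arbitrary Lipschitz shape are needed.

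The equivalence of (a) and (b) is essentially due to Mordukhovich and Shao [13]; see also Fabian and Mordukhovich [6]. The counterexamples there rest on rough norms [11] and exclude linear separation. Godefroy, Montesinos and Zizler [8] constructed, on each separable non-Asplund space, a norm that is strongly subdifferentiable only at the origin. Being convex, these functions are themselves tame, so they give no information on (c) or (d). For separation by particular nonlinear functions see [7, 9]. To our knowledge, the implications (c) ⇒ (a) and (d) ⇒ (a) and Theorems 2 and 3 below are new.

**2. Lipschitz separators (case of an arbitrary space).** The next statement is a routine consequence of Ekeland's principle [4] and of a functional of the type used in [7]. It provides the upper bound to which our lower bounds correspond.

**Proposition 1.** *In any Banach space, (1) holds if and only if for every $\varepsilon>0$ there is an $\varepsilon$-separator at some points of $B_\varepsilon(x)$. The separator can be chosen 2-Lipschitz.*

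*Proof.* Let $\varphi$ be an $\varepsilon$-separator and $r\le\rho$. If $td=x_1-x_2$ with $t>0$ and $x_i\in[\Omega_i-u_i]\cap B_r$, then $t\le\varphi(x_1)-\varphi(x_2)\le2\varepsilon r$. Hence the corresponding quotient in (1) is at most $2\varepsilon$. This proves sufficiency.

Let (1) hold. There are $\omega_i\in\Omega_i\cap B_{\varepsilon/2}(x)$, $\rho<\varepsilon$ and $a\in B_{\varepsilon\rho/2}$ such that $a\notin[\Omega_1-\omega_1]\cap B_\rho-[\Omega_2-\omega_2]\cap B_\rho$. Apply Ekeland's principle to $\|a-y_1+y_2\|$ on $[\Omega_1-\omega_1]\times[\Omega_2-\omega_2]$, with the sum metric, slope $\varepsilon$ and initial point $(0,0)$. It gives $y_1,y_2\in B_{\rho/2}$ such that the points $u_i=\omega_i+y_i\in B_\varepsilon(x)$ and the vector $b=a-y_1+y_2\ne0$ satisfy

$$\|b-x_1+x_2\|\ge\|b\|-\varepsilon(\|x_1\|+\|x_2\|),\qquad x_i\in\Omega_i-u_i. \tag{5}$$

Put $d=b/\|b\|$, $r=\|b\|/4$ and $p(y)=\sup_{t\in\mathbb R}(t-2\|y-td\|)$. The function $p$ is 2-Lipschitz, $p(0)=0$, and $p(y+td)=p(y)+t$.

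Let $y=x_1-x_2$ with $x_i\in[\Omega_i-u_i]\cap B_r$. For $t\le\|b\|$ we have $\|b-y\|\le\|b\|-t+\|y-td\|$. For $t>\|b\|$ we have $t-2\|y-td\|\le2\|y\|-t\le0$. Together with (5) this gives $p(x_1-x_2)\le\varepsilon(\|x_1\|+\|x_2\|)$. Therefore

$$\varphi(y)=\sup\{p(y-x_2)-\varepsilon\|x_2\|:\ x_2\in[\Omega_2-u_2]\cap B_r\}$$

is 2-Lipschitz and satisfies (3) on $B_r$. In particular $\varphi(0)=0$. Condition (4) holds with equality. ∎

**3. A universal extremal system (case of a non-Asplund space).** For $z\in\mathbb R^m$ let us write $|z|=\sum|z_i|$.

**Theorem 2.** *Let $X$ be a non-Asplund space and let $e\in X$ be a unit vector. There is an extremal system $\Omega_1,\Omega_2$ with the following property. Take any $u_1\in\Omega_1$, $u_2\in\Omega_2$, $m\ge1$, $\eta>0$ and any $\psi:[0,1]^m\to\mathbb R$ such that*

$$\psi(0)=0,\qquad |\psi(z)-\psi(z')|\le|z-z'|/(2m).$$

*Then there is a linear map $W:\mathbb R^m\to X$ with $\|Wz\|\le5|z|$ such that, for all $z\in[0,1]^m$, $t\ge0$ and $x=Wz+\beta e$,*

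$$\begin{aligned}B_t(x)&\subset\Omega_1-u_1&&\text{if }\beta\le\psi(z)-\eta-5t,\\ B_t(x)&\subset\Omega_2-u_2&&\text{if }\beta\ge\psi(z)+\eta+5t.\end{aligned} \tag{6}$$

*If $X$ is separable, the sets can be taken to be the two sides of one Lipschitz graph over a hyperplane.*

The proof is given in section 4. The map $W$ depends on $\psi$, so nothing is asserted about any fixed direction. The numerical constants are not claimed to be optimal.

**Corollary 2.1.** *Let $\varphi:B_\rho\to\mathbb R$ be an $\varepsilon$-separator of this system at any pair of points.*

(i) *In the notation of Theorem 2, if $|\beta-\psi(z)|\ge\eta+5t$ and $\|x\|+t\le\rho$, then*

$$\operatorname{sign}(\beta-\psi(z))\,\varphi(x)\ge t-\varepsilon(\|x\|+t).$$

(ii) *Let $\varepsilon\le1/300$ and $s_j=4^{-j}\rho/2$. For any $N$ and any signs $\kappa_1,\dots,\kappa_N\in\{-1,1\}$ there is $w\in B_5$ such that*

$$\kappa_j\,\varphi(s_jw)\ge s_j/50,\qquad j=1,\dots,N. \tag{7}$$

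*Proof.* (i) If $\beta>\psi(z)$, then $x-td\in\Omega_2-u_2$ by (6). Hence $\varphi(x)\ge\varphi(x-td)+t\ge t-\varepsilon(\|x\|+t)$. If $\beta<\psi(z)$, use $x+td\in\Omega_1-u_1$ instead.

(ii) Let $\psi_\kappa$ be the piecewise linear function with $\psi_\kappa(0)=0$ and $\psi_\kappa(s_j)=-\kappa_js_j/4$, constant on $[s_1,1]$. Its slopes are at most $5/12$ in modulus. Apply (i) with $m=1$, $\psi=\psi_\kappa$, $\eta=s_N/20$, $z=s_j$, $\beta=0$, $t=s_j/25$, and put $w=W1$. The lower bound obtained is at least $s_j/25-(5+1/25)s_j/300\ge s_j/50$. ∎

So along rays from the origin every such separator takes all sign patterns on arbitrarily many consecutive scales. This excludes every function whose number of sign changes on rays is uniformly bounded.

It also excludes tame functions. A continuous convex function is Lipschitz near $0$ and has monotone difference quotients. A positively homogeneous function has constant difference quotients. Hence for each tame $\delta$ there are $\rho\in(0,1]$ and $M$ such that

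$$\operatorname*{Var}_{0<s\le\rho/5}\ \frac{\delta(sw)-\delta(0)}{s}\le M\quad\text{for all } w\in B_5. \tag{8}$$

With alternating signs, (7) makes this variation at least $(N-1)/25$. The implication (c) ⇒ (a) of Theorem 1 follows.

**4. The max–min function.** In $\ell_1$ arbitrary shapes along rays are easily produced by a sum $\sum\psi_k(x_k)$, where $\psi_k$ runs through a dense set of Lipschitz functions. A non-Asplund space need not contain $\ell_1$, and then such sums are not available. We use the value of a game instead.

Representing a Lipschitz function as a max–min of affine functions is a known device (cf. [5]). The additional idea here is to record the moves of each player in a single functional. Then a perturbation of bounded norm can fix the whole previous course of the game, however long it is.

Let $Y$ be a separable Banach space with nonseparable dual, and let $\Delta=\{0,1\}^{\mathbb N}$. For a finite binary word $\sigma$, let $1_\sigma$ be the indicator of the set of sequences beginning with $\sigma$. By Stegall's theorem [15, Theorem 1] there are a weak* continuous map $\xi\mapsto y_\xi^*$ of $\Delta$ into the unit sphere of $Y^*$ and vectors $h_\sigma\in Y$, $\|h_\sigma\|\le2$, such that

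$$\sum_\sigma\max_{\xi\in\Delta}|h_\sigma(\xi)-1_\sigma(\xi)|<1,\qquad\text{where } y(\xi)=\langle y_\xi^*,y\rangle. \tag{9}$$

A finite word used as an argument is continued by zeros. The word of $k$ zeros is denoted by $0^k$.

For $z\in[0,1]^m$ put $z_0=0$. Let us call $\chi:[0,1]^m\to\mathbb R$ a *profile* if $\chi(0)=0$ and

$$\chi(z)-\chi(z')\le\max_{0\le i\le m}(z_i-z_i'). \tag{10}$$

Inequality (10) says that $\chi$ is nondecreasing in each variable and 1-Lipschitz for the maximum norm. In particular $0\le\chi(z)\le|z|$.

Fix a sequence of profiles $\chi_k$ of dimensions $m_k$, and a sequence $(q^l)$ dense in $[0,1]^{\mathbb N}$. We put $q^l_0=0$, and $\chi_k(q^l)$ refers to the first $m_k$ coordinates of $q^l$.

A *plan* is a finite sequence $\alpha=(k_1,l_1,\dots,k_n,l_n)$ of positive integers, $n\ge0$. A *reply* to it is a sequence $\gamma=(\gamma_1,\dots,\gamma_n)$ with $\gamma_j\in\{0,\dots,m_{k_j}\}$. They are recorded by the words

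$$a(\alpha)=0\ 0^{k_1}1\,0^{l_1}1\cdots0^{k_n}1\,0^{l_n}1,\qquad b(\alpha,\gamma)=1\ 0^{k_1}E_1\cdots0^{k_n}E_n.$$

Here $E_j$ has length $m_{k_j}$, with a one in place $\gamma_j$ and zeros elsewhere. For $\gamma_j=0$ it consists of zeros. Define

$$K(\alpha,\gamma,y)=y(a(\alpha))-y(b(\alpha,\gamma))+\sum_{j=1}^n\big[q^{l_j}_{\gamma_j}-\chi_{k_j}(q^{l_j})\big],$$

$$f(y)=\sup_\alpha\min_\gamma K(\alpha,\gamma,y). \tag{11}$$

The empty plan gives $f(y)\ge-2\|y\|$, and the zero reply gives $f(y)\le2\|y\|$. Thus $f$ is finite and 2-Lipschitz, and $f(0)=0$.

With a plan $\alpha$, a reply $\gamma$ and an index $k$ we associate the words and the linear map

$$\sigma=a(\alpha)0^k1,\qquad \tau_i=b(\alpha,\gamma)0^{k+i-1}1,\qquad Hz=\sum_{i=1}^{m_k}z_i(h_\sigma+h_{\tau_i}). \tag{12}$$

Note that $\|Hz\|\le4|z|$.

**Proposition 2.** *For any $u,v\in Y$, $m\ge1$ and $\eta>0$ there are $\alpha,\gamma,k_0$ such that, for all $k\ge k_0$ with $m_k=m$ and all $z\in[0,1]^m$,*

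$$f(v+Hz)-f(v)\ge|z|-\chi_k(z)-\eta, \tag{13}$$

$$f(u+Hz)-f(u)\le|z|-\chi_k(z)+\eta. \tag{14}$$

*Proof.* Put $\lambda=\eta/7$. The plan is chosen at $v$ and the reply at $u$. Namely, take $\alpha=(k_1,l_1,\dots,k_n,l_n)$ such that $K(\alpha,\gamma^\circ,v)\ge f(v)-\lambda$ for every reply $\gamma^\circ$. Then take $\gamma$ with $K(\alpha,\gamma,u)\le f(u)$.

The functions $u(\cdot)$ and $v(\cdot)$ are uniformly continuous on $\Delta$. Choose $k_0$ so that each of them changes by at most $\lambda$ between sequences sharing their first $k_0$ digits. Increase $k_0$ so that the terms of (9) are at most $\lambda/(2m)$ for all words of length at least $k_0$.

Let $k\ge k_0$, $m_k=m$. Consider any plan $\alpha'$ and reply $\gamma'$, and write $a'=a(\alpha')$, $b'=b(\alpha',\gamma')$. The words $a',\sigma$ begin with $0$, and the words $b',\tau_i$ begin with $1$. Hence for every $y\in Y$

$$\Big|K(\alpha',\gamma',y+Hz)-K(\alpha',\gamma',y)-|z|\,1_\sigma(a')+\sum_{i=1}^m z_i1_{\tau_i}(b')\Big|\le2\lambda. \tag{15}$$

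The positions of the ones in $a'$ determine $\alpha'$. So $1_\sigma(a')=1$ exactly when $\alpha'=(\alpha,k,l,\dots)$ for some $l$. In that case write $\gamma'=(\gamma^\circ,i,\dots)$, where $\gamma^\circ$ is a reply to $\alpha$. Two facts then follow from the definition of the records.

- The sequences $a'$ and $b'$ share their first $k$ digits with $a(\alpha)$ and $b(\alpha,\gamma^\circ)$, respectively, all continued by zeros.
- The sum in (15) equals $z_i$ if $\gamma^\circ=\gamma$, and equals $0$ otherwise. This is because the words $b(\alpha,\gamma^\circ)$ for different replies $\gamma^\circ$ are distinct and have the same length.

To prove (13), choose $q=q^l$ with $|q_i-z_i|\le\lambda$ for $i\le m$, and take $\alpha'=(\alpha,k,l)$. For every reply $\gamma'=(\gamma^\circ,i)$ we get

$$\begin{aligned}K(\alpha',\gamma',v+Hz)&\ge K(\alpha,\gamma^\circ,v)+q_i-\chi_k(q)+|z|-z_i-4\lambda\\&\ge f(v)+|z|-\chi_k(z)-7\lambda.\end{aligned}$$

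To prove (14), consider an arbitrary plan $\alpha'$. If $1_\sigma(a')=0$, then (15) gives

$$\min_{\gamma'}K(\alpha',\gamma',u+Hz)\le f(u)+2\lambda\le f(u)+|z|-\chi_k(z)+2\lambda.$$

Otherwise $\alpha'=(\alpha,k,l,\dots)$. Put $q=q^l$. By (10) there is $i\in\{0,\dots,m\}$ with $\chi_k(z)-\chi_k(q)\le z_i-q_i$. Take the reply $\gamma'=(\gamma,i,0,\dots,0)$. Its final zeros contribute nonpositive terms to $K$, so

$$\begin{aligned}K(\alpha',\gamma',u+Hz)&\le K(\alpha,\gamma,u)+q_i-\chi_k(q)+|z|-z_i+4\lambda\\&\le f(u)+|z|-\chi_k(z)+4\lambda.\end{aligned}$$

Taking the supremum over $\alpha'$ gives (14). ∎

Let us call the sequence $(\chi_k)$ *rich* if every profile, of every dimension, is a uniform limit of a subsequence. Rich sequences exist because the spaces $C([0,1]^m)$ are separable.

*Proof of Theorem 2.* Choose $e^*\in X^*$ with $\|e^*\|=\langle e^*,e\rangle=1$. Put $Z=\ker e^*$ and $Px=x-\langle e^*,x\rangle e$. Some separable closed subspace of $X$ has nonseparable dual. So does its intersection $Y$ with $Z$, which has codimension at most one in it. If $X$ is separable, take $Y=Z$.

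Define $f$ on $Y$ by (11) with a rich sequence of profiles. Its extreme Lipschitz extensions [12] to $Z$ are

$$f_1(x)=\sup_{y\in Y}[f(y)-2\|x-y\|],\qquad f_2(x)=\inf_{y\in Y}[f(y)+2\|x-y\|].$$

They are 2-Lipschitz, $f_1\le f_2$, and both equal $f$ on $Y$. The functions $F_i(x)=\langle e^*,x\rangle-f_i(Px)$ are 5-Lipschitz on $X$. Put

$$\Omega_1=\{F_1\le0\},\qquad\Omega_2=\{F_2\ge0\}.$$

Both sets contain $0$, and $(\Omega_1-te)\cap\Omega_2=\emptyset$ for $t>0$. So the system is extremal. If $Y=Z$, the sets are the two sides of the graph of $f$.

Let $u_1,u_2,m,\eta,\psi$ be given. Choose $v\in Y$ attaining the supremum for $f_1(Pu_1)$ within $\eta/3$. Choose $u\in Y$ attaining the infimum for $f_2(Pu_2)$ within $\eta/3$. For all $h\in Y$,

$$f_1(Pu_1+h)-f_1(Pu_1)\ge f(v+h)-f(v)-\eta/3,$$

$$f_2(Pu_2+h)-f_2(Pu_2)\le f(u+h)-f(u)+\eta/3.$$

Take $\alpha,\gamma,k_0$ from Proposition 2 for $u,v,m,\eta/3$. The function

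$$\chi(z)=|z|/(2m)-\psi(z) \tag{16}$$

is a profile, since its slopes in each variable lie in $[0,1/m]$. Choose $k\ge k_0$ with $m_k=m$ and $\max|\chi_k-\chi|\le\eta/3$, and put

$$Wz=Hz+\Big(1-\frac1{2m}\Big)\Big(\sum_{i=1}^m z_i\Big)e. \tag{17}$$

Then $\|Wz\|\le5|z|$. For $z\in[0,1]^m$ and $x=Wz+\beta e$, inequalities (13) and (14) give

$$F_1(u_1+x)\le F_1(u_1)+\beta-\psi(z)+\eta,\qquad F_2(u_2+x)\ge F_2(u_2)+\beta-\psi(z)-\eta.$$

Since $F_1(u_1)\le0\le F_2(u_2)$ and the $F_i$ are 5-Lipschitz, (6) follows. ∎

For separable spaces the same construction gives a statement about a single function.

**Theorem 3.** *Let $X$ be a separable non-Asplund space. There is a 2-Lipschitz function $f:X\to\mathbb R$ with the following property. For every $x\in X$, every $\eta>0$ and every nondecreasing 1-Lipschitz $\psi:[0,1]\to\mathbb R$ with $\psi(0)=0$, there is $h\in B_4$ such that*

$$|f(x+sh)-f(x)-\psi(s)|\le\eta,\qquad 0\le s\le1.$$

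*Consequently, for every $x\in X$ and every tame $\delta$ with $\delta(0)=0$,*

$$\limsup_{y\to0}\frac{|f(x+y)-f(x)-\delta(y)|}{\|y\|}\ge\frac1{20}. \tag{18}$$

*Proof.* Take $Y=X$ and a rich sequence. The first assertion is Proposition 2 with $u=v=x$, $m=1$, applied to profiles $\chi_k$ close to $s-\psi(s)$.

Suppose (18) fails. Choose $\rho$ such that (8) holds and the quotient in (18) is below $1/20$ on $B_\rho$. Take $s_j$ and $\psi_\kappa$ as in the proof of Corollary 2.1, with $\kappa_j=(-1)^j$. Apply the first assertion to $\psi(s)=s/2-\psi_\kappa(s)$ and $\eta=s_N/40$. We obtain

$$\kappa_j\Big(\frac{\delta(s_jh)}{s_j}-\frac12\Big)\ge\frac14-\frac4{20}-\frac1{40}=\frac1{40},\qquad j\le N.$$

For large $N$ this contradicts (8). ∎

By Preiss's theorem [14], every real Lipschitz function on an Asplund space has points of Fréchet differentiability. Hence a separable space is Asplund if and only if every Lipschitz function on it agrees to first order, at some point, with a difference of continuous convex functions. This is a pointwise counterpart of the theorem of Cepedello Boiso [2], in which uniform approximation by such differences characterizes superreflexivity. We do not know whether Theorem 3 holds without separability; Theorems 1 and 2 do not need it.

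**5. Separable families of separators.** Theorem 2 leaves open the possibility that a few sufficiently irregular functions, added to the tame ones, would separate all extremal systems. Condition (d) of Theorem 1 addresses this.

For example, let $X$ be separable and let $g_1,g_2,\dots$ be any Lipschitz functions on it, possibly including the function of Theorem 3. The functions

$$x\mapsto\Phi\big(g_{i_1}(x+a_1),\dots,g_{i_n}(x+a_n)\big),$$

with arbitrary $n$, indices $i_j$, points $a_j\in X$ and continuous $\Phi:\mathbb R^n\to\mathbb R$, form a family separable with respect to uniform convergence on $B_1$. By Theorem 1, in a non-Asplund space this family does not suffice, even with tame corrections.

*Proof of Theorem 1.* An extremal system satisfies (1) at each common point. So (a) ⇒ (b) follows from (2). The implications (b) ⇒ (c) ⇒ (d) are immediate, with $\mathcal G=\{0\}$. Suppose that (d) holds and $X$ is not Asplund.

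Fix a countable dense set of profiles in each dimension. Consider all quadruples $(m,\nu,\chi^0,\chi^1)$, where $m,\nu\in\mathbb N$ and $\chi^0,\chi^1$ belong to the chosen set in dimension $m$. Arrange them in a sequence $(m_k,\nu_k,\chi_k^0,\chi_k^1)$ in which each occurs infinitely often.

For $\omega\in\{0,1\}^{\mathbb N}$ the sequence $\chi_k=\chi_k^{\omega(\nu_k)}$ is rich. The proof of Theorem 2 therefore gives an extremal system for each $\omega$. We use the same $e$, $e^*$, $Y$, vectors $h_\sigma$ and sequence $(q^l)$ for all of them. Then the plans, the replies and the maps (12), (17) do not depend on $\omega$.

By (d), each of these systems has a $\frac1{300}$-separator $\varphi_\omega=g_\omega+\delta_\omega$ at some pair of points. For uncountably many $\omega$ the same rational $\rho$ and the same integer $M$ serve both in the definition of the separator and in (8) for $\delta_\omega$. Fix $N>50M+1$, and put $s_j=4^{-j}\rho/2$, $\eta=s_N/20$.

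For each such $\omega$, the proof of Theorem 2 with $m=1$ and this $\eta$ produces a triple $(\alpha,\gamma,k_0)$, chosen independently of $\psi$. There are only countably many triples, and $\mathcal G$ is separable. Hence there are $\omega\ne\omega'$ with the same triple and with

$$\sup_{B_1}|g_\omega-g_{\omega'}|\le s_N/100. \tag{19}$$

Choose $\nu$ with $\omega(\nu)\ne\omega'(\nu)$, and let $\kappa_j=(-1)^j$. There is $k\ge k_0$ with $m_k=1$ and $\nu_k=\nu$ such that $\chi_k^{\omega(\nu)}$ and $\chi_k^{\omega'(\nu)}$ are within $\eta/3$ of the profiles (16) for $\psi_\kappa$ and $-\psi_\kappa$, respectively. The vector $w=W1$ determined by $\alpha,\gamma,k$ is the same for both systems. The proof of (7) gives

$$\kappa_j\varphi_\omega(s_jw)\ge s_j/50,\qquad-\kappa_j\varphi_{\omega'}(s_jw)\ge s_j/50.$$

Put $D=\delta_\omega-\delta_{\omega'}$. Both separators vanish at $0$, so (19) yields

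$$\kappa_j\,\frac{D(s_jw)-D(0)}{s_j}\ge\frac1{25}-\frac1{50}=\frac1{50},\qquad j=1,\dots,N.$$

The variation of this quotient is thus at least $(N-1)/25>2M$. By (8) it is at most $2M$, a contradiction. ∎
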